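# DC-LA Revisited: A Short Coupling Proof of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider sampling from $\pi\propto\exp(-f-r_1+r_2)$, where $f$ is Lipschitz smooth and $r_1,r_2$ are convex and possibly nonsmooth. Luu and Wang (2026) proved that, under distant dissipativity, their difference-of-convex Langevin algorithm (DC-LA) has $q$-Wasserstein error $O(\rho^{k\gamma}+\gamma^{1/(2q)}+\lambda^{1/q})$ after $k$ steps of size $\gamma$ with smoothing parameter $\lambda$. We give a short, self-contained proof that couples the algorithm directly to a stationary diffusion and uses no ergodicity or stability theorem. The proof also gives more. One step size condition serves all real $q\ge1$, an initial moment of order $q$ suffices, and $\rho$ does not depend on $\lambda$.

## 1. Introduction

Langevin algorithms sample a Gibbs distribution $\pi\propto e^{-V}$ on $\mathbb R^d$ by discretizing the diffusion with drift $-\nabla V$. In Bayesian inverse problems, the potential often has the form
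$$V=f+r_1-r_2,$$
with a smooth data term $f$ and a nonsmooth difference-of-convex (DC) regularizer such as $\ell_1-\ell_2$. For such potentials, Luu and Wang (2026) proposed DC-LA,
$$X_{k+1}=\operatorname{Prox}_{\gamma r_1^\lambda}\big(X_k-\gamma\nabla f(X_k)+\gamma\nabla r_2^\lambda(X_k)+\sqrt{2\gamma}\,Z_{k+1}\big),$$
where $r_i^\lambda$ is a Moreau envelope and the $Z_k$ are independent standard Gaussian vectors. Their Theorems 4.4, 4.6 and 4.7 bound its Wasserstein error.

Their proof introduces a second Markov chain, constructs invariant laws for both chains, and bounds the moments of these laws. It then applies three theorems of Renaud et al. (2025), on geometric ergodicity, drift stability and discretization bias. Those theorems rest in turn on Girsanov's theorem and on the ergodic theory of De Bortoli and Durmus (2019).

Our starting point is that the desired bound tolerates an error of order $\gamma^{3/2}$ per step. Two copies of a chain at distance $O(\sqrt\gamma)$ that share their noise separate by only $O(\gamma^{3/2})$ in one step, so there is no need to make them meet. It is enough to reflect small noise increments at intermediate distances. The distance then receives a bounded symmetric perturbation. Symmetry gives the $W_1$ estimate through $\cosh t\ge1+t^2/2$, and boundedness extends it to every $W_q$.

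**Contributions.** We prove all three theorems of Luu and Wang by one argument, on their full range of step sizes. The only external inputs are textbook properties of Moreau envelopes and the invariance of a Gibbs measure under its Langevin diffusion. The dependence of our bound on $1/\lambda$ is polynomial, whereas the constants tracked by Luu and Wang are exponential in $1/\lambda$.

### Related work

**Forward-backward samplers.** Reading the points before the proximal step as an inexact Langevin chain is an idea we take from Renaud et al. (2025) and Luu and Wang (2026). Our Lemma 4.1 is a variant of the elementary drift and tail estimates of the latter paper, and is proved here in full.

**Reflection couplings.** Reflection coupling is due to Lindvall and Rogers (1986). Eberle (2016) combined it with concave distances to obtain rates for diffusions that depend only on a one-sided bound on the drift. Luo and Wang (2016) treated $W_q$, and Eberle and Majka (2019) treated Markov chains. Switching the reflection off at short distances is a known regularization in continuous time (Eberle, 2016; Cheng et al., 2018).

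**Truncated couplings.** The closest argument is that of Majka, Mijatović and Szpruch (2020), who bound the $W_1$ and $W_2$ errors of Euler schemes; see Huang et al. (2021) for $W_q$. From the former we borrow the truncation of the reflection, the exponential distance profile, and the view of the diffusion as a perturbed Euler scheme. They prove an exact contraction, using a coalescence step, a cost that is convex at infinity, and further step size restrictions. By settling for an approximate contraction and a pathwise tail bound, we remove all three.

## 2. Preliminary

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $t_+=\max\{t,0\}$, $p_X$ for the law of $X$, and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. The distance $W_q(\nu,\nu')$ is the infimum of $\|X-X'\|_q$ over all couplings $X\sim\nu$, $X'\sim\nu'$. A function is $L$-smooth if its gradient is $L$-Lipschitz.

### 2.2 Moreau envelopes

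For convex $\psi:\mathbb R^d\to\mathbb R$ and $t>0$, let $\psi^t(x)=\min_y\{\psi(y)+|x-y|^2/(2t)\}$, and let $\operatorname{Prox}_{t\psi}(x)$ be the minimizer. Then $\operatorname{Prox}_{t\psi}$ is $1$-Lipschitz, $\psi^t$ is convex and $1/t$-smooth, and
$$\nabla\psi^t(x)=\frac{x-\operatorname{Prox}_{t\psi}(x)}{t}\in\partial\psi(\operatorname{Prox}_{t\psi}(x))\tag{1}$$
(Bauschke and Combettes, 2017, Chapters 12 and 16). For every $u\in\partial\psi(x)$,
$$|\nabla\psi^t(x)|\le|u|,\qquad 0\le\psi(x)-\psi^t(x)\le t|u|^2/2.\tag{2}$$
The first bound follows from (1) and the monotonicity of $\partial\psi$. The second follows from $\psi(y)\ge\psi(x)+\langle u,y-x\rangle$.

### 2.3 Stationary Langevin dynamics

Let $U$ be $L$-smooth with $\int e^{-U}<\infty$, and let $B$ be a Brownian motion. If $S_0$ is independent of $B$ and has density proportional to $e^{-U}$, then the strong solution of
$$dS_t=-\nabla U(S_t)\,dt+\sqrt2\,dB_t\tag{3}$$
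is stationary. For $U\in C^2$, see Roberts and Tweedie (1996, Theorem 2.1). The general case follows by convolving $U$ with an even mollifier. Both $U$ and $\nabla U$ are then approximated uniformly, so the Gibbs measures converge in total variation and the solutions converge by Grönwall's lemma.

## 3. Assumptions and algorithm

The hypotheses are those of Luu and Wang.

**Assumption 1.** The function $f$ is $L_f$-smooth, and $r_1,r_2:\mathbb R^d\to\mathbb R$ are convex.

**Assumption 2** (distant dissipativity). For some $\mu>0$ and $R_0\ge0$,
$$\langle\nabla f(x)+u_1-u_2-\nabla f(y)-v_1+v_2,\;x-y\rangle\ge\mu|x-y|^2$$
whenever $|x-y|\ge R_0$, $u_i\in\partial r_i(x)$ and $v_i\in\partial r_i(y)$.

**Assumption 3.** All subgradients of $r_1$ have norm at most $G_1$, where $G_1>0$.

**Assumption 4.** One of the following holds.

- (a) All subgradients of $r_2$ have norm at most $G_2$.
- (b) $r_2$ is differentiable and $|\nabla r_2(x)-\nabla r_2(y)|\le M|x-y|^\kappa$ for all $x,y$, with $\kappa\in(0,1)$.
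- (c) $r_2$ is $L_{r_2}$-smooth.

**A common form.** In case (c), Luu and Wang leave $r_2$ unsmoothed and call the scheme DC-LA-S. To cover both schemes, set
$$(h,L)=\begin{cases}(r_2^\lambda,\ L_f+2/\lambda)&\text{in cases (a), (b)},\\ (r_2,\ L_f+L_{r_2}+1/\lambda)&\text{in case (c)}.\end{cases}$$
With $g=f-h$ and $P=\operatorname{Prox}_{\gamma r_1^\lambda}$, the algorithm is
$$Y_{k+1}=X_k-\gamma\nabla g(X_k)+\sqrt{2\gamma}\,Z_{k+1},\qquad X_{k+1}=P(Y_{k+1}),\tag{4}$$
where the $Z_k$ are i.i.d. standard Gaussian and independent of $X_0$. Define
$$U=g+(r_1^\lambda)^\gamma,\qquad T(x)=x-\gamma\nabla U(x),\qquad \pi_{\lambda,\gamma}\propto e^{-U},\qquad \nu_{\lambda,\gamma}=P_\#\pi_{\lambda,\gamma}.$$

**Standing conventions.** From now on Assumptions 1–4 hold, $q\ge1$ is real, $\lambda>0$, and
$$0<\gamma\le\frac{\mu}{2L^2}.\tag{5}$$
This is Luu and Wang's step size condition for $q=1$, and their conditions for $q\ge2$ imply it. The letter $C$ denotes constants that depend only on $q,d,f,r_1,r_2$ and the constants in the assumptions. They never depend on $\lambda,\gamma,k$ or $X_0$.

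## 4. Convergence analysis

### 4.1 Convergence to the smoothed target

The first lemma, proved in Appendix A.1, collects what we need about $U$.

**Lemma 4.1.** The functions $g$ and $U$ are $L$-smooth, and $\mu\le L$. There is $K>0$, depending only on the constants in Assumptions 1–4, such that for all $x,y$,
$$\langle\nabla U(x)-\nabla U(y),x-y\rangle\ge\frac\mu2|x-y|^2-K|x-y|.\tag{6}$$
Moreover, $|P(x)-x|\le G_1\gamma$ and $|\nabla g(x)|+|\nabla U(x)|\le C(1+|x|)$. The densities of $\pi_{\lambda,\gamma}$ and $\pi$ are at most $Ce^{-\mu|x|^2/8}$.

Put $\delta=L\sqrt\gamma$. From (5), $\mu\le L$ and $1/\lambda\le L$, we get
$$\gamma L\le\tfrac12,\qquad \gamma\mu\le\tfrac12,\qquad\gamma\le\lambda,\qquad \delta\le C,\qquad\gamma\le C\delta.\tag{7}$$

**The distance.** Let $v=\mathbb E[N^2\mathbf 1_{|N|\le1}]$ for $N\sim\mathcal N(0,1)$. Set
$$m=\frac\mu8,\qquad R=\frac Km,\qquad a=\frac K{4v},\qquad\theta=e^{-2aR},\qquad c=m\theta,$$
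none of which depends on $\lambda$ or $\gamma$. The function
$$\varphi(s)=\int_0^se^{-a\min\{t,2R\}}\,dt$$
is concave, and $\varphi'$ is $a$-Lipschitz with values in $[\theta,1]$. In particular, $\theta s\le\varphi(s)\le s$.

**The coupling.** Let $\sigma=2\sqrt{2\gamma}$. If $2\sigma\le|x-y|\le R$, let $u$ be the unit vector along $T(x)-T(y)$, which is nonzero because $\gamma L\le1/2$, and put
$$\Phi_{x,y}(z)=z-2\langle z,u\rangle\mathbf 1_{|\langle z,u\rangle|\le1}\,u.$$
For all other $x,y$, put $\Phi_{x,y}(z)=z$. The first map reflects a symmetric slab onto itself and fixes its complement. Hence every $\Phi_{x,y}$ preserves the standard Gaussian measure.

The next lemma is the core of the argument. Its proof is in Appendix A.2.

**Lemma 4.2.** Let $x,y\in\mathbb R^d$ and $\xi\sim\mathcal N(0,I)$. Write $s=|x-y|$ and
$$s'=\big|T(x)+\sqrt{2\gamma}\,\Phi_{x,y}(\xi)-T(y)-\sqrt{2\gamma}\,\xi\big|.$$
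Then
$$\mathbb E\varphi(s')\le(1-c\gamma)\varphi(s)+C\gamma\delta,\tag{8}$$
and, for every value of $\xi$,
$$(s'-2R)_+\le(1-c\gamma)(s-2R)_+.\tag{9}$$

Both the sequence $Y_k$ and the diffusion (3) follow the Euler scheme of $U$ up to errors of size $C\gamma\delta$. Applying Lemma 4.2 to this pair gives the main estimate (Appendix A.3).

**Theorem 4.3.** If $\|X_0\|_q<\infty$, then for all $k\ge0$,
$$W_q(p_{X_{k+1}},\nu_{\lambda,\gamma})\le W_q(p_{Y_{k+1}},\pi_{\lambda,\gamma})\le C(1+\|X_0\|_q)\,e^{-ck\gamma/q}+CL^{1/q}\gamma^{1/(2q)}.$$

### 4.2 Removing the smoothing

The law $\pi_{\lambda,\gamma}$ can be obtained from $\pi$ by rejection sampling with rejection probability $O(\lambda)$. This gives the final bound (Appendix A.4).

**Theorem 4.4.** If $\|X_0\|_q<\infty$, then for all $k\ge0$,
$$W_q(p_{X_{k+1}},\pi)\le C(1+\|X_0\|_q)\,e^{-ck\gamma/q}+CL^{1/q}\gamma^{1/(2q)}+C\lambda^{1/q}.$$

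**Remark 4.5.** Take $\rho_\lambda=e^{-c/q}$, $A_\lambda=C(1+\|X_0\|_q)$ and $B_\lambda=CL^{1/q}$. In cases (a) and (b), our two theorems give Theorems 4.4 and 4.6 of Luu and Wang. In case (c), the second gives their Theorem 4.7. We do not need their upper bound on $\lambda$. For $q\ge2$, we need neither their moment of order $2q$ nor their smaller step size.

**Remark 4.6.** For a fixed target and initial law, choose $\lambda\asymp\varepsilon^q$ and $\gamma\asymp\varepsilon^{4q}$. Accuracy $\varepsilon$ in $W_q$ is then reached in $O(\varepsilon^{-4q}\log(1/\varepsilon))$ steps as $\varepsilon\to0$.

## 5. Conclusion

The convergence of DC-LA follows from one approximate contraction estimate and one rejection step. The exponential rate uses only the one-sided bound (6), which is uniform in the smoothing parameter. The constants remain exponential in $K^2/\mu$, and we do not claim that the powers of $\gamma$ and $\lambda$ are optimal.

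## Appendix A. Proofs

### A.1 Proof of Lemma 4.1

*Smoothness and growth.* By (1), the map $\nabla(r_1^\lambda)^\gamma=(\mathrm{Id}-P)/\gamma=\nabla r_1^\lambda\circ P$ is $1/\lambda$-Lipschitz and bounded by $G_1$. Since $g$ is $(L-1/\lambda)$-smooth, $U$ is $L$-smooth. In each case of Assumption 4, the subgradients of $r_2$ at $x$ have norm at most $C(1+|x|)$. By (2), the same holds for $\nabla h(x)$, and hence for $\nabla g(x)$ and $\nabla U(x)$.

*Dissipativity.* Write $s=|x-y|$. For $s\ge R_0$, Assumptions 2 and 3 give
$$\langle\nabla f(x)-\nabla f(y)-(u_2-v_2),x-y\rangle\ge\mu s^2-2G_1s.$$
By the monotonicity of $\partial r_2$, this remains true without the term $u_2-v_2$. Letting $s\to\infty$ shows $\mu\le L_f\le L$.

Let $(F,L_F)=(f,L_f)$ in cases (a) and (b), and $(F,L_F)=(f-r_2,L_f+L_{r_2})$ in case (c). Using the $L_F$-smoothness of $F$ when $s<R_0$, we obtain for all $x,y$
$$\langle\nabla F(x)-\nabla F(y),x-y\rangle\ge\mu s^2-\big(2G_1+(\mu+L_F)R_0\big)s.$$
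In case (c), $g=F$. Otherwise $g=F-r_2^\lambda$, and by (1),
$$|\nabla r_2^\lambda(x)-\nabla r_2^\lambda(y)|\le\begin{cases}2G_2&\text{in case (a)},\\ Ms^\kappa\le\frac\mu2s+M(2M/\mu)^{\kappa/(1-\kappa)}&\text{in case (b)}.\end{cases}$$
Thus $g$ satisfies (6) for a suitable $K$. So does $U$, because $U-g$ is convex.

*Tails.* Integrating (6) and the growth bound along the segment $[0,x]$ gives
$$\frac\mu4|x|^2-C|x|\le U(x)-U(0)\le C(1+|x|^2).$$
By (2), $U\to V$ pointwise as $\lambda,\gamma\to0$ subject to (5), so $V$ satisfies the same inequalities. The upper bound gives $\int e^{-(U-U(0))}\ge1/C$. The lower bound then gives the density estimate for $\pi_{\lambda,\gamma}$, and likewise for $\pi$. ∎

### A.2 Proof of Lemma 4.2

Let $\hat s=|T(x)-T(y)|$. By (6) and (5),
$$\hat s^2\le s^2-\gamma\mu s^2+2\gamma Ks+\gamma^2L^2s^2\le s^2+2\gamma s(K-2ms)\le\big(s+\gamma(K-2ms)\big)^2.$$
Since $2m\gamma\le1$ and $\nabla U$ is $L$-Lipschitz, we have
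$$\hat s\le s+\gamma(K-2ms),\qquad|\hat s-s|\le\gamma Ls\le s/2.\tag{10}$$

*Case 1: $s>R$.* Here $K\le ms$, so $s'=\hat s\le(1-m\gamma)s$. This gives (9), as $c\le m$. It also gives
$$\varphi(s')\le\varphi(s)-\theta m\gamma s\le(1-c\gamma)\varphi(s).$$

*Case 2: $s\le R$ and $s<2\sigma$.* Here $s'=\hat s\le2R$, so (9) holds. Moreover,
$$\varphi(s')\le\varphi(s)+\gamma Ls\le(1-c\gamma)\varphi(s)+(L+c)\gamma s.$$
The last term is at most $4L\gamma\sigma\le C\gamma\delta$.

*Case 3: $2\sigma\le s\le R$.* The variable $\eta=\langle\xi,u\rangle\mathbf 1_{|\langle\xi,u\rangle|\le1}$ is symmetric, with $|\eta|\le1$ and $\mathbb E\eta^2=v$. By (10) and $\sigma\le s/2$, the number $\hat s-\sigma\eta$ lies in $[0,2s]$. Hence $s'=\hat s-\sigma\eta\le2R$, and (9) holds. Next,
$$\mathbb Ee^{-as'}=e^{-a\hat s}\,\mathbb E\cosh(a\sigma\eta)\ge e^{-a\hat s}\Big(1+\frac{a^2\sigma^2v}2\Big)=e^{-a\hat s}(1+aK\gamma).$$
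Since $\varphi(t)=(1-e^{-at})/a$ on $[0,2R]$, this says
$$\mathbb E\varphi(s')\le\varphi(\hat s)-K\gamma\varphi'(\hat s).$$
By (10) and the properties of $\varphi$,
$$\varphi(\hat s)\le\varphi(s)+\gamma(K-2ms)\varphi'(s),\qquad\varphi'(\hat s)\ge\varphi'(s+K\gamma)\ge\varphi'(s)-aK\gamma.$$
The terms $K\gamma\varphi'(s)$ cancel, leaving
$$\mathbb E\varphi(s')\le\varphi(s)-2m\gamma s\varphi'(s)+aK^2\gamma^2.$$
This implies (8), because $s\varphi'(s)\ge\theta\varphi(s)$ and $\gamma\le C\delta$. ∎

### A.3 Proof of Theorem 4.3

The first inequality holds because $P$ is $1$-Lipschitz. We prove the second.

*Coupling.* Let $S$ solve (3), with $S_0\sim\pi_{\lambda,\gamma}$ and with $X_0,S_0,B$ independent. Put $\xi_{k+1}=(B_{(k+1)\gamma}-B_{k\gamma})/\sqrt\gamma$. Run (4) with
$$Z_1=\xi_1,\qquad Z_{k+1}=\Phi_{Y_k,S_{k\gamma}}(\xi_{k+1})\quad(k\ge1).$$
Let $\mathcal F_k$ be generated by $X_0$, $S_0$ and $(B_t)_{t\le k\gamma}$. Each $Z_{k+1}$ is $\mathcal F_{k+1}$-measurable and is standard Gaussian conditionally on $\mathcal F_k$. So the algorithm has the correct law.

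*One-step errors.* For $k\ge1$, (1) gives $X_k=Y_k-\gamma\nabla(r_1^\lambda)^\gamma(Y_k)$. Therefore
$$\begin{aligned}
Y_{k+1}&=T(Y_k)+\sqrt{2\gamma}\,Z_{k+1}+e_k,& e_k&=\gamma\big(\nabla g(Y_k)-\nabla g(X_k)\big),\\
S_{(k+1)\gamma}&=T(S_{k\gamma})+\sqrt{2\gamma}\,\xi_{k+1}+\tilde e_k,& \tilde e_k&=\int_0^\gamma\big(\nabla U(S_{k\gamma})-\nabla U(S_{k\gamma+t})\big)\,dt.
\end{aligned}$$
Lemma 4.1 gives $|e_k|\le LG_1\gamma^2\le C\gamma\delta$. We bound $\tilde e_k$ in the usual way (cf. Dalalyan and Karagulyan, 2019). By stationarity and Lemma 4.1, for $t\le\gamma$,
$$\|S_{k\gamma+t}-S_{k\gamma}\|_q\le t\|\nabla U(S_0)\|_q+\sqrt{2t}\,\|\xi_1\|_q\le C\sqrt\gamma.$$
Hence $\|\tilde e_k\|_q\le CL\gamma^{3/2}=C\gamma\delta$.

*Iteration.* Let $D_k=|Y_k-S_{k\gamma}|$. Apply Lemma 4.2 conditionally on $\mathcal F_k$, with $(x,y,\xi)=(Y_k,S_{k\gamma},\xi_{k+1})$. We have $|D_{k+1}-s'|\le|e_k|+|\tilde e_k|$, and both $\varphi$ and $(\cdot-2R)_+$ are $1$-Lipschitz. Thus
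$$\begin{aligned}
\mathbb E\varphi(D_{k+1})&\le(1-c\gamma)\,\mathbb E\varphi(D_k)+C\gamma\delta,\\
\|(D_{k+1}-2R)_+\|_q&\le(1-c\gamma)\,\|(D_k-2R)_+\|_q+C\gamma\delta.
\end{aligned}$$
Summing a geometric series shows that, for all $k\ge0$, both left-hand sides are at most
$$b_k=e^{-ck\gamma}\|D_1\|_q+C\delta.$$
Every $s\ge0$ satisfies $s=\min\{s,2R\}+(s-2R)_+$ and $\min\{s,2R\}^q\le(2R)^{q-1}\varphi(s)/\theta$. It follows that
$$W_q(p_{Y_{k+1}},\pi_{\lambda,\gamma})\le\|D_{k+1}\|_q\le Cb_k^{1/q}+b_k.$$
Finally, $\|D_1\|_q\le C(1+\|X_0\|_q)$ by (4) and Lemma 4.1, and $\delta\le C\delta^{1/q}=CL^{1/q}\gamma^{1/(2q)}$ by (7). ∎

### A.4 Proof of Theorem 4.4

We use a variant of the standard coupling that bounds $W_q$ by weighted total variation (cf. Villani, 2009, Chapter 6). Put
$$w=U-V+\lambda G_1^2=(r_2-h)+\big((r_1^\lambda)^\gamma-r_1+\lambda G_1^2\big).$$
By (2) and $\gamma\le\lambda$,
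$$0\le r_1-(r_1^\lambda)^\gamma\le\frac{\lambda+\gamma}2G_1^2\le\lambda G_1^2,\qquad0\le(r_2-h)(x)\le C\lambda(1+|x|^2).$$
So $0\le w(x)\le C\lambda(1+|x|^2)$. Also $e^{-w}\pi=z\,\pi_{\lambda,\gamma}$, where $z=\int e^{-w}d\pi$.

Draw $X\sim\pi$ and $X'\sim\pi_{\lambda,\gamma}$ independently. Given both, set $X''=X$ with probability $e^{-w(X)}$, and $X''=X'$ otherwise. The law of $X''$ is $e^{-w}\pi+(1-z)\pi_{\lambda,\gamma}=\pi_{\lambda,\gamma}$. Using $1-e^{-w}\le w$ and the density bounds of Lemma 4.1,
$$W_q(\pi_{\lambda,\gamma},\pi)^q\le\mathbb E|X-X''|^q\le\mathbb E\big[w(X)\,|X-X'|^q\big]\le C\lambda.$$
Since $|X_{k+1}-Y_{k+1}|\le G_1\gamma$, the triangle inequality gives
$$W_q(p_{X_{k+1}},\pi)\le G_1\gamma+W_q(p_{Y_{k+1}},\pi_{\lambda,\gamma})+C\lambda^{1/q}.$$
By (7), $G_1\gamma\le C\delta^{1/q}$, and Theorem 4.3 completes the proof. ∎
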